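\documentclass[letterpaper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{cite}

\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\Ebb}{\mathbb{E}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KGS}{K_{\mathrm{GS}}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\nsm}[1]{\lVert #1\rVert_{\mathrm{SM}}}
\newcommand{\ndual}[1]{\lVert #1\rVert_{*}}
\newcommand{\ip}[1]{\langle #1\rangle}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{No Better Neighbor: Tight Rates and Optimality of the Local Gauss-Southwell Rule in Asynchronous Decentralized Optimization}
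\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network of $n$ nodes can minimize a sum of smooth, strongly convex private functions on $\Rbb^d$ by coordinate descent on the dual problem: a random node activates, picks a neighbor, and the two update the variable of their edge.
Costantini et al.\ proposed to pick the neighbor with the Gauss-Southwell (GS) rule. They placed its rate between $1$ and $N_{\max}$ times their rate for uniform sampling, where $N_{\max}$ is the maximum degree.
We replace this range by matching upper and lower bounds, stated in terms of a Poincar\'e constant $\sigma_d$ of the network.
With the original stepsize, the worst-case number of iterations to accuracy $\eps\le1/2$ is $(1+o(1))\frac{n}{2\sigma_d}\log\frac1\eps$, uniformly over graphs, as $N_{\max}\to\infty$ with $\log\frac1\eps=o(N_{\max})$.
We also prove that, on every graph and at every accuracy, \emph{no selection rule beats GS by more than an absolute constant factor}, even if it knows all the functions and all future activations. This holds once the local condition numbers are at least $2$ and $d$ is at least of order $\log N_{\max}\cdot\log\frac1\eps$.
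As a consequence, the speedup over uniform sampling is asymptotically $N_{\max}$ on two cliques joined by an edge, and asymptotically $1$ on the hypercube.
\end{abstract}

\section{Introduction}

When data are spread over many machines or sensors, a model often has to be fitted through exchanges between neighbors alone. The standard formulation is
\begin{equation}\label{eq:primal}
\underset{\theta\in\Rbb^d}{\text{minimize}}\quad\sum_{i=1}^n f_i(\theta),
\end{equation}
where $f_i$ is private to node $i$ of a communication graph $\Gcal$. The dual of \eqref{eq:primal} has one variable per edge. Coordinate descent (CD) on the dual is therefore an asynchronous protocol, in which an activated node chooses an incident edge and updates it together with the other endpoint.

Costantini, Liakopoulos, Mertikopoulos and Spyropoulos \cite{pick} called these protocols \emph{set-wise CD} algorithms. They compared a uniformly random choice of edge (SU-CD) with the Gauss-Southwell choice of the edge with the largest gradient (SGS-CD). Their main theorem states that an iteration of SGS-CD with stepsize $1/L$ contracts the expected dual suboptimality by a factor $1-\rho$, where
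\begin{equation}\label{eq:old}
\frac{2\sigma_A}{LnN_{\max}}\le\rho\le\frac{2\sigma_A}{Ln}.
\end{equation}
Here $L$ and $\sigma_A$ are smoothness and strong convexity constants of the dual, and $N_{\max}$ is the maximum degree. The left end of \eqref{eq:old} is their rate for SU-CD, so the range does not certify a speedup on any given network. It also says nothing about other rules. This leads us to ask: \emph{how fast is the GS rule on a given network, and can any other choice of neighbor be faster?}

We answer both questions with one quantity. If every $f_i$ is $M$-smooth and the stepsize is $\eta$, it is
\[
\sigma_d=\frac{\eta}{M}\;\min_{\substack{x_1,\dots,x_n\in\Rbb^d\\ \sum_ix_i=0,\ x\neq0}}\;\frac{\sum_i\max_{j\in\Ncal_i}|x_i-x_j|^2}{\sum_i|x_i|^2},
\]
where $\Ncal_i$ is the set of neighbors of $i$. The upper bound in terms of $\sigma_d$ has a short proof. Most of the work is in the lower bounds, which face three obstacles:
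(i) SGS-CD is nonlinear even on quadratics, so its mean follows no linear recursion;
(ii) the first random update moves the iterate off the worst initial point, so tightness for one step does not give tightness for many; and
(iii) a rule that plans ahead could give up progress now in order to cancel the slow part of the error later.

We handle (i) and (ii) by following the error in two norms at once. For (iii) we run several copies of one hard problem with different curvatures. All copies must use the same edges, and we show that no sequence of edges makes all of them converge quickly.

Write $T_d=n/(2\sigma_d)$ and $\omega=\log(1/\eps)$. Our contributions are the following.
\begin{itemize}
\item We prove that SGS-CD reaches accuracy $\eps$ within $\lceil2T_d\omega\rceil$ iterations. For the stepsize of \cite{pick} we obtain the exact leading term $T_d\omega$ as $N_{\max}\to\infty$ with $\log2\le\omega=o(N_{\max})$, in every dimension (Theorem~\ref{th:gs}).
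\item We show that on a fixed network with large enough condition number, the rate is tight over an infinite horizon, again in every dimension (Theorem~\ref{th:asym}).
\item We prove that \emph{every} selection rule needs at least $T_d\omega/20$ iterations, on every graph and for every $\eps$, if the local condition numbers are at least $2$ and $d\ge\lceil2\log(N_{\max}+1)\rceil(1+\omega/6)$ (Theorem~\ref{th:any} and Corollary~\ref{cor:opt}).
\item We show that the full speedup $N_{\max}$ occurs in decentralized optimization, a case left open in \cite{pick}. We also determine, up to a factor $\log\log N_{\max}$, how much GS can gain over the best fixed sampling distribution (Sections~\ref{sec:dim} and~\ref{sec:ex}).
\end{itemize}

\section{Related work}

The analysis in \cite{pick} follows the treatment of the centralized GS rule by Nutini et al.\ \cite{nutini}. The journal version \cite{setwise} adds rules that use edge-wise smoothness constants. It keeps the conclusion that the gain is up to $N_{\max}$, and exhibits that gain in a parameter-server setting. For centralized CD, Stich et al.\ \cite{stich} construct particular functions on which greedy and uniform steps make comparable progress. Our lower bounds hold for each given graph.

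The closest earlier result is due to \"Ustebay et al.\ \cite{gge}, who study greedy gossip for averaging scalars. Their Theorem~3 is the case of our upper bound \eqref{eq:contract} with $d=1$, quadratics of equal curvature and exact pairwise averaging. They observe that it is tight for one step, and point out that their comparison with randomized gossip relates upper bounds only. Verma et al.\ \cite{verma} use the same rule in a primal subgradient method, with sublinear rates. To our knowledge, neither a matching multi-step lower bound nor optimality among selection rules was known.

For $d=1$ and equal constants, $\sigma_d$ is a multiple of the parameter $\lambda_\infty$ of Bobkov, Houdr\'e and Tetali \cite{bht}. Its semidefinite relaxation, the link with reweighted eigenvalues, and Gaussian rounding are studied in \cite{lrv,klt,farhadi}. Boyd et al.\ \cite{boyd} analyze and optimize fixed gossip probabilities. Theorem~\ref{th:fixed} and Lemmas~\ref{lem:dim} and~\ref{lem:cheeger} adapt these known arguments, and we include them to interpret the main results.

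For deterministic nonlinear diffusions in continuous time, decay is known to be governed by a Rayleigh quotient \cite{chan,bungert}. The monotonicity of that quotient \cite{bungert} is the model for our analysis of SGS-CD, where it holds only approximately. Spreading curvatures over coordinates is a classical device for lower bounds \cite{ny}, and the quadratic form in Lemma~\ref{lem:energy} comes from Nevanlinna--Pick interpolation \cite{agler}. Accelerated methods such as \cite{hendrikx} change the update as well as the selection, and lie outside the class studied here.

\section{Dual formulation}

In this section we fix the notation, bound the progress of one update, and build the instances used in all our lower bounds.

The graph is connected and $n\ge2$. We write $\ell\equiv(i,j)$ for an edge and $|\cdot|$ for the Euclidean norm. Logarithms are natural. Given $0<\mu_i\le M_i$, we call $f_1,\dots,f_n$ \emph{admissible} if each $f_i$ is $M_i$-smooth and $\mu_i$-strongly convex. The conjugate $f_i^*$ is then $1/\mu_i$-smooth and $1/M_i$-strongly convex.

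With $A$ the signed incidence matrix, the dual of \eqref{eq:primal} is to minimize
\[
F(\lambda)=\sum_{i=1}^nf_i^*(y_i),\qquad y_i=\sum_\ell A_{i\ell}\lambda_\ell,\qquad\lambda_\ell\in\Rbb^d .
\]
The vector $y$ ranges over all tuples with $\sum_iy_i=0$. The minimum $F^*$ is attained at $y_i^*=\nabla f_i(\theta^*)$, where $\theta^*$ solves \eqref{eq:primal}. Node $i$ holds the estimate $\theta_i=\nabla f_i^*(y_i)$, and $\nabla_\ell F=A_{i\ell}(\theta_i-\theta_j)$. A gradient step on $\lambda_\ell$ with stepsize $\eta_\ell=\eta_{ij}$ is thus
\begin{equation}\label{eq:update}
y_i\leftarrow y_i-\eta_{ij}(\theta_i-\theta_j),\qquad y_j\leftarrow y_j+\eta_{ij}(\theta_i-\theta_j).
\end{equation}

We allow any stepsizes $0<\eta_\ell\le1/L_\ell$, where $L_\ell=1/\mu_i+1/\mu_j$, and measure them by
\[
a=\max_{(i,j)}\frac{\eta_{ij}}2\Big(\frac1{M_i}+\frac1{M_j}\Big),\qquad
b=\max_{(i,j)}\frac{\eta_{ij}}2\Big(\frac1{\mu_i}+\frac1{\mu_j}\Big),\qquad a\le b\le\frac12 .
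\]
Let $\gamma_{\max}$ and $\gamma_{\min}^+$ be the largest and the smallest positive eigenvalue of the Laplacian $AA^T$. The constants in \eqref{eq:old} are $L=\gamma_{\max}/\min_i\mu_i$ and $\sigma_A=\gamma^+_{\min}/\max_iM_i$. Since $\gamma_{\max}\ge N_{\max}+1$, the stepsize $1/L$ has $b\le1/(N_{\max}+1)$.

We measure disagreement in the space
\[
\Hcal_d=\Big\{x\in(\Rbb^d)^n:\sum_iM_ix_i=0\Big\},\qquad\ip{x,z}=\sum_iM_ix_i^Tz_i,\qquad\norm x^2=\ip{x,x}.
\]

\begin{lemma}\label{lem:basic}
Let $x_i=\theta_i-\bar\theta$ with $\bar\theta=\sum_iM_i\theta_i/\sum_iM_i$, so that $x\in\Hcal_d$. Update \eqref{eq:update} decreases $F$ by at least $(1-b)\eta_{ij}|x_i-x_j|^2$. Moreover, $F(\lambda)-F^*\le\frac12\norm x^2$.
\end{lemma}
\begin{proof}
By smoothness of $f_i^*$ and $f_j^*$, the decrease is at least $(\eta_\ell-\eta_\ell^2L_\ell/2)|\theta_i-\theta_j|^2$, which gives the first claim. For the second, strong convexity and $\sum_i(y_i^*-y_i)=0$ give
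\[
F^*-F(\lambda)\ge\sum_i\Big[(\theta_i-\bar\theta)^T(y_i^*-y_i)+\frac{|y_i^*-y_i|^2}{2M_i}\Big]\ge-\frac12\sum_iM_i|x_i|^2.\qedhere
\]
\end{proof}

For an edge $(i,j)$, define the operator $Q=Q_{ij}$ on $\Hcal_d$ by $(Qx)_i=\eta_{ij}(x_i-x_j)/M_i$ and $(Qx)_j=\eta_{ij}(x_j-x_i)/M_j$, with all other entries zero. Then
\begin{equation}\label{eq:Q}
\ip{Qx,z}=\eta_{ij}(x_i-x_j)^T(z_i-z_j),\qquad Q^2=qQ,\qquad q=\eta_{ij}\Big(\frac1{M_i}+\frac1{M_j}\Big)\le2a .
\end{equation}
So $Q$ is self-adjoint, with eigenvalues in $[0,2a]$. We write $\Delta_k=F(\lambda^k)-F^*$ for the suboptimality after $k$ updates.

\begin{lemma}\label{lem:inst}
Let $(R+1)d_0\le d$ and let $u\in\Hcal_{d_0}$ be a unit vector. For $r=0,\dots,R$ take $\tau_r\in[\max_i\mu_i/M_i,\,1]$ and $\pi_r>0$ with $\sum_r\pi_r=1$. There are admissible functions for which every sequence of updates from $\lambda^0=0$ satisfies
\[
\Delta_k=\sum_r\pi_r\norm{X_r^k}^2,\qquad X_r^0=u,\qquad X_r^{k+1}=X_r^k-\tau_r^{-1}Q^{(k)}X_r^k ,
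\]
where $Q^{(k)}$ is the operator of the edge and stepsize used at iteration $k$. In particular $\Delta_0=1$.
\end{lemma}
\begin{proof}
Split $\theta$ into blocks $\theta^{(r)}\in\Rbb^{d_0}$, put $w_r=\sqrt{2\pi_r/\tau_r}$, and let
\[
f_i(\theta)=\frac{M_i}2\sum_r\tau_r|\theta^{(r)}-w_ru_i|^2 .
\]
For each leftover coordinate add $M_i/2$ times its square; these coordinates stay at zero. We have $\theta^*=0$ and $\theta_i^{(r)}=w_ru_i+y_i^{(r)}/(M_i\tau_r)$. Hence $X_r=(\theta_i^{(r)}/w_r)_i$ lies in $\Hcal_{d_0}$, and \eqref{eq:update} gives the recursion. The formula for $\Delta_k$ follows from $f_i^*(y_i)=\frac{M_i}2\sum_r\tau_r(|\theta_i^{(r)}|^2-w_r^2|u_i|^2)$.
\end{proof}

The case $R=0$, $\tau_0=1$, $d_0=d$ will be called the \emph{one-block instance} started at $u$. There we write $x^k=X_0^k$, so that $\Delta_k=\norm{x^k}^2$.

\section{Set-wise Coordinate Descent Algorithms}

At each iteration one node activates, uniformly at random and independently of the other iterations. We treat in turn fixed sampling distributions, the GS rule, and arbitrary rules.

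\begin{definition}[\textit{\textbf{Selection rule and complexity}}]\label{def:rule}
A selection rule $\Rcal$ chooses a neighbor $j$ of the activated node $i$ and applies \eqref{eq:update} with a stepsize in $[0,\eta_{ij}]$. Its choices may be random. They may depend on all the functions, on the whole state, and on all past and future activations. For $0<\eps<1$, its complexity $K_\Rcal(\eps)$ is the least $k$ such that $\Ebb\Delta_k\le\eps\Delta_0$ for all admissible functions and all $\lambda^0$.
\end{definition}

We keep the notation $\omega=\log(1/\eps)$. The rules of the next two subsections always use the full stepsize $\eta_{ij}$.

\subsection{Set-wise CD with fixed sampling}

Suppose that node $i$ picks $j\in\Ncal_i$ with a fixed probability $p_{ij}$. Let
\[
\sigma(p)=\min_{x\in\Hcal_d,\ \norm x=1}\ \sum_i\sum_{j\in\Ncal_i}p_{ij}\eta_{ij}|x_i-x_j|^2 .
\]
This is the least eigenvalue of $\sum_{i,j}p_{ij}Q_{ij}$, and it does not depend on $d$. We write $\sigma_U$ for its value at $p_{ij}=1/|\Ncal_i|$, which is SU-CD, and $\sigma_\star=\max_p\sigma(p)$.

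\begin{theorem}[\textit{\textbf{Rate of fixed sampling}}]\label{th:fixed}
If $\sigma(p)>0$, then
\[
(1-2a)\frac{n\omega}{2\sigma(p)}\le K_p(\eps)\le\Big\lceil\frac{n\omega}{2(1-b)\sigma(p)}\Big\rceil .
\]
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:basic}, the expected decrease in one step is at least $(1-b)\sigma(p)\norm x^2/n\ge2(1-b)\sigma(p)\Delta_k/n$. This gives the upper bound. For the lower bound we may assume $a<1/2$. Put $s=\sigma(p)/n\le2a$ and start the one-block instance at a unit eigenvector $u$ for $\sigma(p)$. Then $\Ebb x^k=(1-s)^ku$, so $\Ebb\Delta_k\ge(1-s)^{2k}\ge e^{-2ks/(1-s)}$.
\end{proof}

\subsection{Set-wise Gauss-Southwell CD (SGS-CD)}

In SGS-CD, node $i$ picks a neighbor that maximizes $\eta_{ij}|\theta_i-\theta_j|^2$. Ties may be broken in any way that ignores future activations. With equal stepsizes this is the algorithm of \cite{pick}. With $\eta_\ell=1/L_\ell$ it is the set-wise Gauss-Southwell-Lipschitz rule \cite{nutini,setwise}. We use the Set-Max norm of \cite{pick}, moved from edges to nodes.

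\begin{definition}[\textit{\textbf{The constant $\sigma_d$}}]
For $x\in\Hcal_d$ let
\[
\nsm x^2=\sum_i\max_{j\in\Ncal_i}\eta_{ij}|x_i-x_j|^2,\qquad\ndual x=\max\{\ip{x,z}:z\in\Hcal_d,\ \nsm z\le1\}.
\]
We set $\sigma_d=\min\{\nsm x^2:x\in\Hcal_d,\ \norm x=1\}$ and $T_d=n/(2\sigma_d)$.
\end{definition}

The function $\nsm\cdot$ is the Euclidean norm of a vector of seminorms. By connectivity it vanishes on $\Hcal_d$ only at $0$, so it is a norm. The definitions and \eqref{eq:Q} give
\begin{equation}\label{eq:norms}
\sigma_d\ndual x^2\le\norm x^2\le\ndual x\nsm x,\qquad\nsm x^2\le2an\norm x^2 .
\end{equation}
In particular $T_d\ge1/(4a)$, and a unit vector $u$ attaining $\sigma_d$ has $\ndual u^2=1/\sigma_d$.

The next lemma says that $\nsm x$ both forces a decrease of $\norm x$ and limits the decrease of $\ndual x$. We write $\Ebb_k$ for expectation given the first $k$ iterations.

\begin{lemma}\label{lem:step}
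On the one-block instance, SGS-CD satisfies
\[
\Ebb_k\norm{x^{k+1}}^2\le\norm{x^k}^2-\frac{2(1-a)}n\nsm{x^k}^2,\qquad
\Ebb_k\ndual{x^{k+1}}\ge\ndual{x^k}-\frac1n\nsm{x^k}.
\]
\end{lemma}
\begin{proof}
Let $x=x^k$. Condition on the tie-breaking, and let $j(i)$ be the neighbor that $i$ would pick. By \eqref{eq:Q}, $\norm{x-Qx}^2=\norm x^2-(2-q)\ip{Qx,x}$. Averaging over $Q=Q_{ij(i)}$ gives the first inequality.

The mean of $x^{k+1}$ is $x-g/n$, where $g=\sum_iQ_{ij(i)}x$. For every $z\in\Hcal_d$, the Cauchy-Schwarz inequality gives
\[
\ip{g,z}=\sum_i\eta_{ij(i)}(x_i-x_{j(i)})^T(z_i-z_{j(i)})\le\nsm x\nsm z .
\]
Thus $\ndual g\le\nsm x$. Jensen's inequality and the triangle inequality give the second claim.
\end{proof}

We can now bound the complexity of SGS-CD from both sides.

\begin{theorem}[\textit{\textbf{Rate of SGS-CD}}]\label{th:gs}
On every connected graph and in every dimension, SGS-CD satisfies
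\begin{equation}\label{eq:contract}
\Ebb_k\Delta_{k+1}\le\Big(1-\frac{2(1-b)\sigma_d}n\Big)\Delta_k
\end{equation}
for all admissible functions. For every $0<\eps<1$,
\begin{equation}\label{eq:twosided}
\big(1-2a(2+\omega)\big)\,T_d\,\omega\ \le\ \KGS(\eps)\ \le\ \Big\lceil\frac{T_d\,\omega}{1-b}\Big\rceil .
\end{equation}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:basic}, the expected decrease is at least $(1-b)\nsm x^2/n$, and $\nsm x^2\ge\sigma_d\norm x^2\ge2\sigma_d\Delta_k$. This proves \eqref{eq:contract} and the upper bound.

For the lower bound we may assume $2a(2+\omega)<1$, so $a<1/4$. Start the one-block instance at a unit vector attaining $\sigma_d$, and put
\[
U_k=\Ebb\ndual{x^k}^2,\qquad V_k=\Ebb\norm{x^k}^2,\qquad D_k=\Ebb\nsm{x^k}^2 .
\]
Then $\sigma_dU_0=V_0=1$. By \eqref{eq:norms} and Cauchy-Schwarz, $\sigma_dU_k\le V_k$ and $V_k^2\le U_kD_k$. Let $K\le\KGS(\eps)$ be the first index with $V_K\le\eps$. For $k<K$ define
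\[
\alpha_k=\frac{D_k}{nV_k},\qquad\beta_k=\frac{V_k}{nU_k},\qquad\text{so that}\quad0<\beta_k\le\alpha_k\le2a .
\]

Let $s=2(1-a)>1$. The first part of Lemma~\ref{lem:step} and Bernoulli's inequality give
\[
V_{k+1}\le(1-s\alpha_k)V_k\le(1-\alpha_k)^sV_k .
\]
The second part, with the inequalities of Minkowski and Jensen, gives $\sqrt{U_{k+1}}\ge\sqrt{U_k}-\sqrt{D_k}/n$. Hence
\[
U_{k+1}\ge\big(1-\sqrt{\alpha_k\beta_k}\big)^2U_k\ge(1-\alpha_k)(1-\beta_k)U_k .
\]
In particular $U_K>0$, and so $V_K>0$. Multiplying over iterations we obtain, for $k\le K$,
\begin{equation}\label{eq:chain}
V_k\ \ge\ \sigma_dU_k\ \ge\ V_k^{1/s}\prod_{m<k}(1-\beta_m)\ \ge\ V_k^{2/s},
\end{equation}
where the last step uses $\beta_m\le\alpha_m$.

We use \eqref{eq:chain} twice. First, for $k<K$ we have $V_k>\eps$, and $0<2/s-1\le2a$. Therefore
\[
\beta_k\le\frac{\sigma_d}nV_k^{1-2/s}\le\bar\beta:=\frac{e^{2a\omega}}{2T_d}.
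\]
Since $4aT_d\ge1$, we have $1/\bar\beta-1\ge2T_d(1-2a\omega-2a)>0$. Second, \eqref{eq:chain} at $k=K$ gives
\[
\eps^{1-1/s}\ge V_K^{1-1/s}\ge(1-\bar\beta)^K\ge\exp\Big(-\frac K{1/\bar\beta-1}\Big).
\]
As $1-1/s\ge(1-2a)/2$, it follows that $K\ge(1-2a)(1-2a\omega-2a)T_d\omega$. This implies \eqref{eq:twosided}.
\end{proof}

\begin{remark}\label{rem:sharp}
Take the stepsize $1/L$ of \cite{pick}. For $x\in\Hcal_d$ we have $\norm x^2=\min_c\sum_iM_i|x_i-c|^2$, which yields $\sigma_U\ge2\sigma_A/(LN_{\max})$. So the rate in \eqref{eq:contract} is at least $\sigma_d/\sigma_U\ge1$ times the left end of \eqref{eq:old}. Also $a\le b\le1/(N_{\max}+1)$. Along any sequence of networks with $N_{\max}\to\infty$ and $\log2\le\omega=o(N_{\max})$, Theorems~\ref{th:fixed} and~\ref{th:gs} give
\[
\KGS(\eps)=(1+o(1))\frac n{2\sigma_d}\log\frac1\eps,\qquad\frac{K_p(\eps)}{\KGS(\eps)}=(1+o(1))\frac{\sigma_d}{\sigma(p)} .
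\]
Thus $\sigma_d/\sigma_U$ is the speedup in actual worst-case iteration counts.
\end{remark}

The lower bound in \eqref{eq:twosided} is informative for $\omega$ up to order $1/a$. To cover an infinite horizon we need to know where the middle inequality of \eqref{eq:norms} is tight.

\begin{lemma}\label{lem:finite}
The norm $\nsm\cdot$ takes finitely many values on $Z=\{x\in\Hcal_d:\norm x=1,\ \ndual x\nsm x=1\}$.
\end{lemma}
\begin{proof}
For $x,z\in Z$,
\[
\frac{\nsm z}{\nsm x}=\nsm z\ndual x\ge\ip{x,z}=1-\tfrac12\norm{x-z}^2,
\]
and likewise with $x$ and $z$ exchanged. So $\log\nsm\cdot$ has derivative zero along every $C^1$ curve in $Z$. The set $Z$ is semialgebraic by the Tarski--Seidenberg theorem. Every semialgebraic set is a finite union of connected smooth manifolds \cite[Sec.~2.9]{bcr}, and $\nsm\cdot$ is constant on each of them.
\end{proof}

\begin{theorem}[\textit{\textbf{Long-run rate of SGS-CD}}]\label{th:asym}
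Let $0<\delta\le1$. There is $a_0>0$, depending only on $\delta$, $\Gcal$, $d$ and the ratios $M_i/M_j$ and $\eta_\ell/\eta_{\ell'}$, with the following property. If $a\le a_0$, then on one fixed admissible instance SGS-CD satisfies
\[
\Ebb\Delta_k\ge\Big(1-\frac{2(1+\delta)\sigma_d}n\Big)^k\Delta_0\qquad\text{for all }k\ge0,\quad\text{with }\Delta_0=1 .
\]
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:finite}, some $\nu\in(\sigma_d,(1+\delta)\sigma_d)$ is not a value of $\nsm\cdot^2$ on $Z$. For $x\ne0$ let
\[
\Gamma(x)=\frac{(\nsm x-\nu\ndual x)^2+\nu(\ndual x\nsm x-\norm x^2)}{\nsm x^2}.
\]
Both terms of the numerator are nonnegative. If both vanished at a unit vector $x$, then $x\in Z$ and $\nsm x^2=\nu$, which is excluded. Since $\Gamma$ is continuous and homogeneous of degree zero, $a_0=\min\{1/8,\min\Gamma\}$ is positive. Rescaling all the $M_i$, or all the $\eta_\ell$, with $\nu/\sigma_d$ fixed leaves $\Gamma$ unchanged. So $a_0$ has the stated dependence.

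Start the one-block instance at a unit vector $u$ attaining $\sigma_d$, and let $\Psi(x)=\nu\ndual x^2-\norm x^2$. For $x=x^k\neq0$, Lemma~\ref{lem:step} implies $\Ebb_k\ndual{x^{k+1}}^2\ge\ndual x^2-\frac2n\ndual x\nsm x$. Hence
\begin{align*}
\Ebb_k\Psi(x^{k+1})&\ge\Psi(x)+\frac2n\Big[(1-a)\nsm x^2-\nu\ndual x\nsm x\Big]\\
&=\Big(1-\frac{2\nu}n\Big)\Psi(x)+\frac2n\big(\Gamma(x)-a\big)\nsm x^2\ \ge\ \Big(1-\frac{2\nu}n\Big)\Psi(x).
\end{align*}
The resulting inequality is trivial at $x=0$. Since $2\nu/n\le2(1+\delta)\sigma_d/n\le8a\le1$, we can iterate it. Finally, $\Psi(x)\le(\nu/\sigma_d-1)\norm x^2$ with equality at $u$, so $\Ebb\norm{x^k}^2\ge(1-2\nu/n)^k$.
\end{proof}

With common constants $\mu,M$ and a common stepsize, $a\le\mu/(2M)$. On a fixed graph and in a fixed dimension, Theorem~\ref{th:asym} therefore applies to every allowed stepsize once $M/\mu$ is large enough.

\subsection{Arbitrary selection rules}

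We now turn to all the rules of Definition~\ref{def:rule}. The key is a potential that no choice of edge can decrease quickly.

\begin{lemma}\label{lem:energy}
Take the instance of Lemma~\ref{lem:inst} with $u$ attaining $\sigma_{d_0}$, and suppose that $t_r:=\tau_r-a>0$ for all $r$. For real numbers $c_0,\dots,c_R$ put
\[
Y_k=\sum_rc_r\ip{X_r^k,u},\qquad W_k=\sum_{r,s}\frac{c_rc_s\ip{X_r^k,X_s^k}}{t_r+t_s}.
\]
Then $W_k\ge0$, and every selection rule satisfies
\[
\Ebb\big[2(Y_0-Y_k)-(W_0-W_k)\big]\le\frac k{2T_{d_0}} .
\]
\end{lemma}
\begin{proof}
For a positive semidefinite operator $P$ and any vectors $z_r$,
\begin{equation}\label{eq:psd}
\sum_{r,s}\frac{\ip{Pz_r,z_s}}{t_r+t_s}=\int_0^\infty\Big\langle P\sum_re^{-t_rv}z_r,\ \sum_se^{-t_sv}z_s\Big\rangle\,dv\ge0 .
\end{equation}
Taking $P=I$ shows that $W_k\ge0$.

Fix an iteration $k$ and let $Q=Q^{(k)}$. The relation $Q^2=qQ$ with $0\le q\le2a$ also holds for a shortened step. It gives
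\[
\ip{X_r^k,X_s^k}-\ip{X_r^{k+1},X_s^{k+1}}=\frac{\tau_r+\tau_s-q}{\tau_r\tau_s}\ip{QX_r^k,X_s^k}.
\]
Put $z_r=c_rX_r^k/\tau_r$ and $z=\sum_rz_r$. Since $\tau_r+\tau_s-q=(t_r+t_s)+(2a-q)$, \eqref{eq:psd} yields
\[
W_k-W_{k+1}=\ip{Qz,z}+(2a-q)\sum_{r,s}\frac{\ip{Qz_r,z_s}}{t_r+t_s}\ge\ip{Qz,z}.
\]
Also $Y_k-Y_{k+1}=\ip{Qz,u}$. If $i$ is the activated node, it follows that
\[
2(Y_k-Y_{k+1})-(W_k-W_{k+1})\le2\ip{Qz,u}-\ip{Qz,z}\le\ip{Qu,u}\le\max_{j\in\Ncal_i}\eta_{ij}|u_i-u_j|^2 .
\]
This holds on every sample path, and the right side depends on $i$ alone. Its mean is $\sigma_{d_0}/n=1/(2T_{d_0})$. Summing over iterations completes the proof.
\end{proof}

We next choose coefficients for which $2Y_0-W_0$ grows linearly in $R$, while their size grows only exponentially.

\begin{lemma}\label{lem:coef}
Let $R\ge1$, $a\le1/4$, and $t_r=1-\frac r{2R}-a$ for $r=0,\dots,R$. Put $\varrho=\frac32-2a$. There are nonzero $c_0,\dots,c_R$ such that
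\[
\sum_s\frac{c_s}{t_r+t_s}=1\ \text{ for all }r,\qquad\sum_rc_r=(R+1)\varrho,\qquad\sum_r|c_r|\le\frac\varrho2e^{3R}.
\]
\end{lemma}
\begin{proof}
Define the $c_r$ by the partial fraction expansion
\[
1-\prod_s\frac{\zeta-t_s}{\zeta+t_s}=\sum_s\frac{c_s}{\zeta+t_s},\qquad\text{that is,}\qquad c_r=2t_r\prod_{s\ne r}\frac{t_r+t_s}{t_r-t_s}.
\]
Setting $\zeta=t_r$ gives the first identity. Comparing the terms in $1/\zeta$ at infinity gives $\sum_rc_r=2\sum_rt_r=(R+1)\varrho$.

The $R$ numbers $t_r+t_s$ with $s\ne r$ have mean at most $(1-\frac1R)+\frac{3(R+1)}{4R}\le\frac74$, so their product is at most $(7/4)^R$. Also $\prod_{s\ne r}|t_r-t_s|=r!\,(R-r)!/(2R)^R$. Therefore
\[
\sum_r|c_r|\le\Big(\frac72\Big)^R\frac{R^R}{R!}\sum_r2t_r\binom Rr=\varrho\,7^R\frac{R^R}{R!}.
\]
Two terms of the series for $e^R$ equal $R^R/R!$, so $R^R/R!\le e^R/2$. The claim follows from $7<e^2$.
\end{proof}

\begin{theorem}[\textit{\textbf{Lower bound for every rule}}]\label{th:any}
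Let $\Gcal$ be any connected graph, $\Rcal$ any selection rule, and $0<\eps<1$.
\begin{enumerate}
\item[(i)] In every dimension, $K_\Rcal(\eps)\ge4(1-a)\,T_d\tanh(\omega/4)$.
\item[(ii)] If $M_i\ge2\mu_i$ for all $i$ and $d\ge d_0(1+\omega/6)$ for an integer $d_0\ge1$, then $K_\Rcal(\eps)\ge T_{d_0}\,\omega/5$.
\end{enumerate}
In both cases the hard instance is quadratic and does not depend on $\Rcal$.
\end{theorem}
\begin{proof}
Let $k=K_\Rcal(\eps)$, which we may assume finite.

(i) On the one-block instance put $v=(\Ebb\norm{x^k}^2)^{1/2}\le\sqrt\eps$, so that $\Ebb\ip{x^k,u}\le v$. Lemma~\ref{lem:energy} with $c_0=2(1-a)/(1+v)$ gives
\[
\frac k{2T_d}\ge2c_0(1-v)-\frac{c_0^2(1-v^2)}{2(1-a)}=2(1-a)\frac{1-v}{1+v}\ge2(1-a)\tanh\frac\omega4 .
\]

(ii) Now $a\le b/2\le1/4$. Padding with zeros shows that $T_d\ge T_{d_0}$. If $\omega<12$, part (i) and the concavity of $\tanh$ give $k\ge\frac{\tanh3}4T_{d_0}\omega\ge T_{d_0}\omega/5$.

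If $\omega\ge12$, let $R=\lfloor\omega/6\rfloor\ge2$ and $\tau_r=1-\frac r{2R}\in[\frac12,1]$. Take the $c_r$ of Lemma~\ref{lem:coef}, and set $C=\sum_r|c_r|$ and $\pi_r=|c_r|/C$. These data satisfy the hypotheses of Lemma~\ref{lem:inst}. Since $X_r^0=u$ for all $r$, we have $Y_0=W_0=(R+1)\varrho$. By Cauchy-Schwarz,
\[
\Ebb Y_k\le C\,\Ebb\sum_r\pi_r\norm{X_r^k}\le C\sqrt{\Ebb\Delta_k}\le\frac\varrho2e^{3R-\omega/2}\le\frac\varrho2 .
\]
Lemma~\ref{lem:energy} and $W_k\ge0$ now give $k/(2T_{d_0})\ge(R+1)\varrho-\varrho\ge R$. Finally $R\ge\frac23(R+1)\ge\omega/9$, so $k\ge\frac29T_{d_0}\omega$.
\end{proof}

\begin{remark}
At $\eps=1/2$ we have $4\tanh(\omega/4)>0.99\,\omega$. So in the regime of Remark~\ref{rem:sharp}, in any dimension, no rule improves the worst-case halving time of SGS-CD by more than $1\%$.
The condition $M_i\ge2\mu_i$ in (ii) cannot simply be dropped: with two nodes, $\mu_i=M_i$ and $\eta_\ell=1/L_\ell$, one update solves the problem.
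\end{remark}

\subsection{Dependence on the dimension $d$}\label{sec:dim}

It remains to compare $\sigma_{d_0}$ with $\sigma_d$. We use semidefinite duality and Gaussian projection, as in \cite{lrv,klt,farhadi}. Let
\[
C_d=\Big(1+\sqrt{2\log(N_{\max})/d}\Big)^2 .
\]

\begin{lemma}\label{lem:dim}
It holds that $\sigma_U\le\sigma_\star\le\sigma_d\le\min\{N_{\max}\sigma_U,\ C_d\,\sigma_\star\}$. Moreover, $\sigma_d=\sigma_\star$ for $d\ge n$.
\end{lemma}
\begin{proof}
The maximum of at most $N_{\max}$ nonnegative numbers is at least any weighted average of them, and at most $N_{\max}$ times their mean. This gives $\sigma_U\le\sigma_\star\le\sigma_d\le N_{\max}\sigma_U$.

The sum $\sum_{i,j}p_{ij}\eta_{ij}|x_i-x_j|^2$ is linear in $p$ and linear in the Gram matrix $B=(x_i^Tx_j)$. For $d\ge n$, the Gram matrices of the unit vectors of $\Hcal_d$ form the compact convex set given by $B\succeq0$, $\sum_{i,j}M_iM_jB_{ij}=0$ and $\sum_iM_iB_{ii}=1$. The minimax theorem then gives $\sigma_d=\sigma_\star$.

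Finally, let $x\in\Hcal_n$ be a unit vector attaining $\sigma_n=\sigma_\star$. Put $z_i=Gx_i/\sqrt d$, where $G$ is a $d\times n$ standard Gaussian matrix. Then $z\in\Hcal_d$, $\Ebb\norm z^2=1$, and $|z_i-z_j|^2=|x_i-x_j|^2\xi_{ij}/d$ with $\xi_{ij}\sim\chi^2_d$. The expected maximum of $N$ such variables, independent or not, is at most $d+2\sqrt{d\log N}+2\log N$ \cite[Sec.~2.5]{blm}. For $N\le N_{\max}$ this is at most $dC_d$. Hence $\sigma_d=\sigma_d\,\Ebb\norm z^2\le\Ebb\nsm z^2\le C_d\sigma_\star$.
\end{proof}

\begin{corollary}[\textit{\textbf{Optimality of SGS-CD}}]\label{cor:opt}
Let $\Gcal$ be any connected graph and $0<\eps<1$. Suppose that $M_i\ge2\mu_i$ for all $i$ and that $d\ge\lceil2\log(N_{\max}+1)\rceil(1+\omega/6)$. Then
\[
\frac{T_d\,\omega}{20}\ \le\ \inf_\Rcal K_\Rcal(\eps)\ \le\ \KGS(\eps)\ \le\ \lceil2T_d\,\omega\rceil .
\]
If $d\ge n(1+\omega/6)$, the constant $20$ can be replaced by $5$.
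\end{corollary}
\begin{proof}
For $d_0=\lceil2\log(N_{\max}+1)\rceil$ we have $C_{d_0}\le4$, so $\sigma_{d_0}\le4\sigma_\star\le4\sigma_d$. For $d_0=n$ we have $\sigma_{d_0}=\sigma_d$. Apply Theorems~\ref{th:any}(ii) and~\ref{th:gs}.
\end{proof}

\section{Results for Specific Networks}\label{sec:ex}

We now evaluate the speedup analytically on several families of graphs. In this section $M_i=M$, $\mu_i=\mu$ and $\eta_\ell=\eta$. We write $\gamma_d,\gamma_U,\gamma_\star$ for $\sigma_d,\sigma_U,\sigma_\star$ multiplied by $M/\eta$. These depend only on the graph and on $d$. By Remark~\ref{rem:sharp}, their ratios are the asymptotic speedups at stepsize $1/L$.

\paragraph{Full speedup.}
Join two cliques of $m\ge3$ nodes by one edge, so that $N_{\max}=m$. The vector equal to $1$ on one clique and $-1$ on the other gives $\gamma_U\le4/m^2$.

Now let the two endpoints of the bridge pick each other, and let every other node pick the endpoint in its own clique. The resulting form is the Laplacian of two stars whose centers are joined with weight $2$. Its eigenvalues are $0$, $1$, $m$, and the two roots of $\zeta^2-(m+4)\zeta+4$. Hence $\gamma_d\ge\gamma_\star\ge4/(m+4)$, and
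\[
N_{\max}-4\ \le\ \gamma_d/\gamma_U\ \le\ N_{\max}\qquad\text{for every }d .
\]
On this graph \eqref{eq:contract} improves the guaranteed end of \eqref{eq:old} by a factor of at least $N_{\max}-4=n/2-4$, at the same stepsize.

\paragraph{Little or no speedup.}
On the hypercube $\{\pm1\}^m$ we have $\gamma_{\min}^+=2$, so $\gamma_U=4/m$. Assigning to each node the sum of its coordinates gives $\gamma_1\le4/m$. Thus $\gamma_d=\gamma_U$ for all $d$. On the complete graph with $n$ even, $\gamma_U=2n/(n-1)$, and a balanced $\pm1$ vector gives $\gamma_d\le4$. The ratio is below $2$, so a large degree alone does not produce a worst-case speedup.

\paragraph{Speedup over every fixed distribution.}
For a set $S$ of nodes, let $\partial S$ consist of the nodes of $S$ that have a neighbor outside $S$. Let $h=\min_{0<|S|\le n/2}|\partial S|/|S|$. The case $d=1$ of the next lemma is the Cheeger inequality of \cite{bht}.

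\begin{lemma}\label{lem:cheeger}
It holds that $\gamma_d\ge h^2/(4\min\{d,C_1\})$.
\end{lemma}
\begin{proof}
Let $x\in\Rbb^n$, and let $z\ge0$ be the positive or the negative part of $x$ minus a median of $x$. Integrating over the level sets $\{i:z_i^2>t\}$ gives
\[
h\sum_iz_i^2\le\sum_i\max_{j\in\Ncal_i}(z_i^2-z_j^2)_+\le2\Big(\sum_iz_i^2\Big)^{1/2}\Big(\sum_{i:z_i>0}\max_{j\in\Ncal_i}(x_i-x_j)^2\Big)^{1/2}.
\]
So the last sum is at least $\frac{h^2}4\sum_iz_i^2$. The two parts have disjoint supports, and the sum of squares about a median is at least that about the mean. Adding the two bounds gives $\gamma_1\ge h^2/4$. Treating each coordinate separately gives $\gamma_d\ge\gamma_1/d$, and Lemma~\ref{lem:dim} gives $\gamma_d\ge\gamma_\star\ge\gamma_1/C_1$.
\end{proof}

Let $m=r^2$ with $r\ge2$, and join two points of $\{\pm1\}^m$ when their Hamming distance is at most $r$. The identity embedding gives $\gamma_\star\le\gamma_m\le4/r$.

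To bound $h$, take $0<|S|\le n/2$ and put $z_i=\min\{1,\operatorname{dist}(i,S^c)/r\}$, using Hamming distance. Along a hypercube edge $z$ changes by at most $1/r$, and it changes only if the edge meets $\partial S$. The spectral gap of the hypercube then gives
\[
|S\setminus\partial S|\le\frac2n\sum_{i<j}(z_i-z_j)^2\le\sum_{\text{hypercube edges }(i,j)}(z_i-z_j)^2\le\frac m{r^2}|\partial S|=|\partial S| .
\]
Thus $h\ge1/2$. Since $N_{\max}\le m^r$, Lemma~\ref{lem:cheeger} yields
\[
\frac{\gamma_d}{\gamma_\star}\ge\frac r{64d}=\Omega\Big(\frac{\log N_{\max}}{d\log\log N_{\max}}\Big).
\]
In fixed dimension, SGS-CD can therefore beat every fixed distribution by an unbounded factor. The factor $C_d=O(1+\log(N_{\max})/d)$ in Lemma~\ref{lem:dim} is optimal up to $O(\log\log N_{\max})$.

\section{Discussion}

We have shown that the worst-case speed of SGS-CD on a given network is set by $\sigma_d$. Under the hypotheses of Corollary~\ref{cor:opt}, the same constant limits every way of choosing neighbors. Global information and planning then gain at most a constant factor over the local greedy choice.

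Our bounds count iterations. An iteration of SGS-CD reads all the neighbors of the activated node, and \cite{pick} asks for rules that approach its speed at the cost of SU-CD. Theorem~\ref{th:fixed} and Lemma~\ref{lem:dim} give a worst-case answer: for $d\ge\log N_{\max}$, the best fixed distribution is within a constant factor of SGS-CD. Computing that distribution is a semidefinite program over the whole graph, which the GS rule does not need.

One regime remains open, namely very high accuracy in low dimension. There Theorem~\ref{th:asym} settles SGS-CD for $a\le a_0$, but its threshold $a_0$ is not explicit. We do not know whether another rule can be faster by more than a constant factor as $\eps\to0$ with $d$ fixed.

Finally, the lower bounds concern the update \eqref{eq:update} with stepsizes at most $1/L_\ell$. In the setting of Corollary~\ref{cor:opt}, a further gain in order has to come from changing the update or the activation law, for example through momentum as in \cite{hendrikx}.

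\end{document}
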